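# Revisiting the Scaling Law for 1-Bit Neural Networks: A Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Daliri, Song and Yang state that a sufficiently wide two-layer 1-bit network, trained with the straight-through estimator, reaches any prescribed loss whenever its Gram matrix at initialization is positive definite. We show that this theorem has no proof at full strength, because **it is false in every input dimension $d\ge3$**. On an explicit set of six points the Gram matrix is positive definite, yet the loss is at least $3$ for every width and every choice of weights. For $d\le2$ the theorem is true, and we give a short proof. For $d\ge3$ we prove a corrected statement about the same network and algorithm: over an explicit time range, the loss falls geometrically to a level controlled by the largest input coordinate. Consequently, any dataset without parallel inputs can be fitted to any accuracy if the input dimension is scaled up together with the width.

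## 1 Introduction

Networks with 1-bit weights are cheap to store and run, and experiments show that they improve with size [WMD+23]. They are trained with the straight-through estimator (STE) [BLC13], which quantizes in the forward pass and ignores the quantizer in the backward pass. Daliri, Song and Yang [DSY24] proposed an explanation based on the Neural Tangent Kernel (NTK). Their main result, Theorem 4.2 (formally Theorem I.1), says that width alone makes the training loss arbitrarily small, provided that the Gram matrix $H^*$ of the STE gradients is positive definite.

We set out to simplify the proof of that theorem and found that the statement needs correction. The backward pass treats each weight vector as free to move in $\mathbb R^d$, whereas the coordinates of a quantized weight vector take at most two values. So $H^*$ can be positive definite while the network's predictions are confined to a hyperplane. Sections 4.1 and 4.2 use this to settle the theorem in every dimension: it holds if and only if $d\le2$.

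Section 4.3 gives a replacement for $d\ge3$. When all input coordinates are small, one sign change rarely switches a ReLU, and the sign changes add up to a linear response comparable to $H^*$. The resulting theorem covers all widths and learning rates allowed in [DSY24]. It is weaker than the original claim in two respects: it needs an assumption on the inputs, and it bounds the training time from above.

Finally, Section 5 shows that the same six points refute the second theorem of [DSY24], which compares 1-bit and full-precision training. None of our proofs uses a lemma from that paper.

## 2 Related Work

**Neural Tangent Kernel.** The NTK was introduced in [JGH18]. Du, Zhai, Póczos and Singh [DZPS19] proved linear convergence for wide full-precision ReLU networks. Lemma 4.3 below is their result and essentially their argument, shortened by the averaged-Jacobian device of [OS20].

**Expressivity of Binary Networks.** Sums of ridge functions in three fixed planar directions cannot interpolate on certain hexagons [BP93], and our six points form such a hexagon. Shallow binarized networks are also known not to be universal on real inputs [YGRC21]. What we add is that this obstruction survives the real scale and offset used in [DSY24] and coexists with a positive definite $H^*$.

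**Theory of Straight-Through Training.** The closest work is by Eamaz [Eam26a], on three-layer networks with rounded weights and activations under cross-entropy. It gives data with a positive definite STE Gram matrix on which training fails over a time interval that grows with the width. It also counts threshold crossings to obtain a linear response that is uniform over training paths. Our Lemma C.1 is a statement of that type for a different model, in which the backward pass is itself discontinuous.

Proposition 3 of [Eam26b] bounds the loss for rounded activations by a geometric term plus a floor over a finite horizon, as our Theorem 4.4 does for 1-bit weights. That paper lists the theorem of [DSY24] among known results, and we know of no earlier counterexample to it. A fixed lifting layer in front of a binary network appears in [ZYW22], and the constant $\sqrt{2/\pi}$ in the geometry of binarization appears in [AB18].

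## 3 Preliminary

This section describes the quantizer, the training problem and the claim under study. The norm $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

### 3.1 Quantization

Let $P:=I-\frac1d\mathbf 1\mathbf 1^\top$, and let $\mathsf{Sign}$ act coordinatewise with $\mathsf{Sign}(0)=1$. For $w\in\mathbb R^d$ put
$$\sigma(w):=\mathsf{Sign}(Pw),\qquad s(w):=\|Pw\|/\sqrt d,\qquad Q(w):=s(w)\sigma(w)+(I-P)w .$$
The dequantized product $\mathsf{dq}(\langle\widetilde w,x\rangle)$ of [DSY24] equals $\langle Q(w),x\rangle$. Two properties are immediate.

- **(Q1)** The coordinates of $Q(w)$ take at most two values.
- **(Q2)** If $d\le2$, then $Q(w)=w$, since every coordinate of $Pw$ has absolute value $s(w)$.

### 3.2 NTK Problem Setup

**Model.** The data satisfy $\|x_i\|=1$ and $|y_i|\le1$ for $i\in[n]$. For $\kappa\in(0,1]$, let
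$$f(x,W,a):=\frac\kappa{\sqrt m}\sum_{r=1}^m a_r\,\mathsf{ReLU}(\langle Q(w_r),x\rangle).$$
The vectors $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are independent. Only $W$ is trained.

**Training.** Let $\mathsf F(t)\in\mathbb R^n$ be the predictions at step $t$. The residual is $\rho(t):=\mathsf F(t)-y$ and the loss is $\mathsf L(t):=\frac12\|\rho(t)\|^2$. With the *gates* $g_{ri}(t):=\mathbb 1[\langle Q(w_r(t)),x_i\rangle\ge0]$, the STE update is
$$w_r(t+1)=w_r(t)-\frac{\eta\kappa a_r}{\sqrt m}\sum_{j=1}^n\rho_j(t)g_{rj}(t)x_j. \tag{1}$$

**Kernel.** The Gram matrix at initialization is
$$H^*_{ij}:=\frac{\kappa^2}m\sum_{r=1}^m g_{ri}(0)g_{rj}(0)\langle x_i,x_j\rangle .$$
Each neuron contributes a positive semidefinite matrix, and $H^*_{ii}\le\kappa^2$.

**Full precision.** Replacing $Q$ by the identity gives the classical model, for which we write $\mathsf F'$, $\mathsf L'$ and $H'$.

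These normalizations come from the appendix of [DSY24], where the formal theorem is stated. The main text there omits $1/\sqrt d$ in $s$ and $1/\sqrt m$ in (1). Our counterexample works under either convention.

### 3.3 The Claimed Guarantee

Throughout, $\epsilon\in(0,1]$, $\delta\in(0,0.1)$, $\lambda\in(0,\kappa^2]$ and $D:=\sqrt{\log(md/\delta)}$. Because $H^*$ is random, we treat the eigenvalue assumption as the event $H^*\succeq\lambda I$.

**Statement $\mathsf S(d)$** ([DSY24, Theorem 4.2] in dimension $d$). *There is a constant $C_0$ such that, for every dataset in $\mathbb R^d$, the conditions*
$$m\ge\frac{C_0n^{12}d^8}{\lambda^8\delta^4\epsilon^4},\qquad 0<\eta\le\frac{\lambda\delta}{C_0\kappa^2n^2dD},\qquad T\ge\frac{C_0}{\eta\lambda}\log\frac{ndD^2}\epsilon \tag{2}$$
*imply $\Pr[H^*\succeq\lambda I\text{ and }\mathsf L(T)>\epsilon]\le\delta$.*

## 4 Kernel Behavior and Training Convergence

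Section 4.1 builds the counterexample, Section 4.2 decides $\mathsf S(d)$, and Section 4.3 states the repair.

### 4.1 A Positive Definite Kernel without Interpolation

Let $d\ge3$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The *hexagon dataset* has one unit vector for each ordered pair of distinct $j,k\in\{1,2,3\}$:
$$x_{jk}:=\frac{\mathbf 1+\mathbf e_j-\mathbf e_k}{\sqrt{d+2}},\qquad y_{12}=y_{23}=y_{31}=1,\qquad y_{21}=y_{32}=y_{13}=-1 .$$
For $d=3$ these are the six permutations of $(2,0,1)/\sqrt5$, labelled by parity.

**Lemma 4.1** (Hexagon). *For each $d\ge3$ there is $p_d>0$ such that the hexagon dataset has the following properties.*

- *Part 1. For all $m$, $W$ and $a$, we have $\langle\mathsf F,y\rangle=0$, and hence $\mathsf L\ge3$.*
- *Part 2. With probability at least $1-3e^{-p_dm/8}$, we have $H^*\succeq\frac{\kappa^2p_d}{2(d+2)}I$.*

**Proof of Part 1.** By (Q1), two of the first three coordinates of $Q(w_r)$ are equal. Swapping these two coordinates fixes $Q(w_r)$, permutes the six inputs and reverses every label. So the contribution of neuron $r$ to $\langle\mathsf F,y\rangle$ equals its own negative, and is zero. Therefore $\mathsf L=\frac12\|\mathsf F\|^2+\frac12\|y\|^2\ge3$.

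**Proof of Part 2.** For $w\sim\mathcal N(0,I_d)$, let $\mathcal E_j$ be the event that $\sigma_j$ is the only positive sign among $\sigma_1,\sigma_2,\sigma_3$ and that $-2s<\langle Q(w),\mathbf 1\rangle<0$. Given $Pw$, the variable $\langle Q(w),\mathbf 1\rangle$ is Gaussian with variance $d$. Hence $p_d:=\Pr[\mathcal E_j]$ is positive, and by symmetry it does not depend on $j$.

We have
$$\sqrt{d+2}\,\langle Q(w),x_{kl}\rangle=\langle Q(w),\mathbf 1\rangle+s(\sigma_k-\sigma_l).$$
So on $\mathcal E_j$ the neuron is active on exactly the two inputs with first index $j$. These inputs have inner product $\frac{d+1}{d+2}$, so their $2\times2$ Gram matrix has least eigenvalue $\frac1{d+2}$.

By the Chernoff bound, with the stated probability each $\mathcal E_j$ occurs for at least $p_dm/2$ neurons. The three pairs partition the dataset, and all other neurons contribute positive semidefinite matrices. This gives the bound. ∎

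### 4.2 Training Convergence

**Theorem 4.2** (Main result). *Statement $\mathsf S(d)$ holds if and only if $d\le2$.*

By (Q2), the positive half concerns the classical model. We treat that model in every dimension, since Section 5 needs it too.

**Lemma 4.3** (Full precision, after [DZPS19]). *Suppose that*

- $m\ge512\,n^6\log(4n/\delta)/(\lambda^4\delta^2)$,
- $0<\eta\le1/(\kappa^2n)$.

*Then, outside an event of probability at most $\delta$, the bound $H'\succeq\lambda I$ implies $\mathsf L'(t)\le4n\log(4n/\delta)\,e^{-\eta\lambda t}$ for all $t\ge0$.*

**Proof.** Here $w_r$, $g_{ri}$ and $\rho$ refer to the full-precision run. Put
$$B:=\sqrt{8n\log(4n/\delta)},\qquad R:=\frac{\lambda\delta}{4\kappa^2n^2}.$$
For standard normal $Z$ we have $\mathbb E\cosh(c\,\mathsf{ReLU}(Z))\le\mathbb E\cosh(cZ)=e^{c^2/2}$. So each $\mathsf F'_i(0)$ is 1-subgaussian, and $\|\rho(0)\|\le B$ with probability at least $1-\delta/2$.

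Call neuron $r$ *unstable* if $\min_i|\langle w_r(0),x_i\rangle|\le R$. This has probability at most $nR$. By Markov's inequality, the fraction of unstable neurons is at most $2nR/\delta$ with probability at least $1-\delta/2$.

Assume both events, and suppose inductively that $\|\rho(\tau)\|\le(1-\eta\lambda/2)^\tau B$ for $\tau\le t$. By (1), up to step $t+1$ each weight vector has moved by at most $2\kappa\sqrt nB/(\lambda\sqrt m)\le R$.

Let $\theta_{ri}\in[0,1]$ be the secant slope of $\mathsf{ReLU}$ between $\langle w_r(t),x_i\rangle$ and $\langle w_r(t+1),x_i\rangle$, or $g_{ri}(t)$ if these coincide. Then we have the exact identity
$$\rho(t+1)=(I-\eta M)\rho(t),\qquad M_{ij}:=\frac{\kappa^2}m\sum_r\theta_{ri}\,g_{rj}(t)\langle x_i,x_j\rangle .$$
Only unstable neurons contribute differently to $M$ and $H'$, so $|M_{ij}-H'_{ij}|\le2\kappa^2nR/\delta=\lambda/(2n)$. Since $\lambda I\preceq H'\preceq I/\eta$, it follows that $\|I-\eta M\|\le1-\eta\lambda/2$. This closes the induction. ∎

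**Proof of Theorem 4.2.** Let $d\ge3$, and let $C_0$ be arbitrary. Take the hexagon dataset with $\epsilon=1$, $\delta=0.05$ and $\lambda=\kappa^2p_d/(2d+4)$. For every large $m$, choose any $\eta$ and $T$ satisfying (2). Lemma 4.1 gives
$$\Pr[H^*\succeq\lambda I\text{ and }\mathsf L(T)\ge3]\longrightarrow1\qquad(m\to\infty).$$
So $\mathsf S(d)$ fails.

Let $d\le2$ and $C_0=2048$. By (Q2) the two models coincide. Conditions (2) imply the hypotheses of Lemma 4.3, and also $m\ge4n$. Hence
$$\mathsf L(T)\le4nD^2\Big(\frac{\epsilon}{ndD^2}\Big)^{C_0}\le\epsilon,$$
where the last step uses $D^2>2$. ∎

**Where the original proof fails.** Lemma H.5 of [DSY24] bounds the term $C_3$, which collects the changes in the quantization errors $Q(w_r)-w_r$. Its proof takes this term to have mean zero by the symmetry of $a$, and then applies Hoeffding's inequality. But by (1) the step of $w_r$ is proportional to $a_r$, so the change in the quantization error is correlated with $a_r$. On the hexagon dataset the component of $\mathsf F(t)$ along $y$ never moves at all.

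**General position does not help.** Fix a large $m$, and $\eta,T$ satisfying (2) with half the above $\lambda$. Move each input by at most $\nu$ on the sphere. Almost surely no initial pre-activation on the hexagon vanishes, so $H^*$ tends to its unperturbed value as $\nu\to0$. Since $\|Q(w)\|\le2\|w\|$, update (1) bounds $W(T)$ in terms of the initialization, uniformly over the inputs. Part 1 of Lemma 4.1 then gives $\langle\mathsf F(T),y\rangle\to0$. So the claim fails on an open set of inputs.

### 4.3 A Corrected Scaling Law

We measure how spread out the inputs are by
$$\mu:=\max_i\|x_i\|_\infty\in[d^{-1/2},1].$$

**Theorem 4.4** (Convergence for spread-out inputs). *There is an absolute constant $C_1\ge1$ with the following property. Suppose that*

- $d\ge3$ *and* $m\ge C_1n^4d^3/(\lambda^2\delta)$,
- $0<\eta\le1/(\kappa^2n)$.

*Then, outside an event of probability at most $\delta$, the bound $H^*\succeq\lambda I$ implies both of the following.*

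- *Part 1. For all $t\le T_1:=\delta/(C_1\eta\kappa^2n^{9/2}\sqrt\mu)$,*
$$\mathsf L(t)\le\frac{8n}\delta e^{-\eta\lambda t}+\frac{C_1\kappa^4n^{10}}{\lambda^2\delta^3}\,\mu .$$
- *Part 2. If $\mu\le\epsilon\lambda^2\delta^3/(9C_1^2\kappa^4n^{10})$, then $\mathsf L(T)\le\epsilon$ whenever*
$$\log\frac{16n}{\epsilon\delta}\le\eta\lambda T\le3\sqrt{\frac n{\epsilon\delta}} .$$

The proof is in Appendices A–D. The range in Part 2 always contains an integer $T$, because $\eta\lambda\le1$ and the two endpoints differ by more than $1$. Smallness of $\mu$ has to be measured against $\lambda$, since the hexagon dataset has $\mu=2/\sqrt{d+2}$.

The condition on $\mu$ can be arranged by repeating coordinates. Define the classical limiting kernel
$$H^\infty_{ij}:=\langle x_i,x_j\rangle\Pr_{w\sim\mathcal N(0,I_d)}[\langle w,x_i\rangle\ge0,\ \langle w,x_j\rangle\ge0].$$
If no two inputs are parallel, then $\lambda_\infty:=\lambda_{\min}(H^\infty)>0$ [DZPS19, Theorem 3.1].

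**Proposition 4.5** (Scaling dimension and width together). *Suppose that no two inputs are parallel, and set $\lambda=\kappa^2\lambda_\infty/2$. Replace each input $x$ by*
$$\widetilde x:=(x,-x,\dots,x,-x)/\sqrt{2N}\in\mathbb R^{2Nd}.$$
*Let $N$ be large enough in terms of the inputs, $\epsilon$ and $\delta$. Choose $m,\eta$ as in Theorem 4.4 for dimension $2Nd$, and $T$ as in its Part 2. Then $\mathsf L(T)\le\epsilon$ with probability at least $1-2\delta$.*

This is proved in Appendix D.2. It applies in particular to the hexagon dataset.

## 5 Generalization Similarity

Theorem 5.2 of [DSY24] (formally Theorem K.1) assumes (2) and $\kappa\le O(\epsilon_{\rm quant}/(dD^2))$. It concludes that $|\mathsf F_i(t)-\mathsf F'_i(t)|\le\epsilon_{\rm quant}$ at every step. This also fails.

**Corollary 5.1.** *Take the hexagon dataset in dimension $d\ge3$, with $m=\lceil\kappa^{-17}\rceil$ and $0<\eta\le1/(6\kappa^2)$. With probability tending to $1$ as $\kappa\to0$,*
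$$\liminf_{t\to\infty}\|\mathsf F(t)-\mathsf F'(t)\|_\infty\ge1 .$$

**Proof.** For $w$ near $\mathbf e_j-\frac3{2d}\mathbf 1$, a full-precision neuron is active on exactly the two inputs with first index $j$. As in Part 2 of Lemma 4.1, there is $c_d>0$ such that $H'\succeq c_d\kappa^2I$ with probability tending to $1$. For each fixed $\delta$ and all small $\kappa$, Lemma 4.3 applies and gives $\mathsf F'(t)\to y$. By Part 1 of Lemma 4.1, $\langle\mathsf F'(t)-\mathsf F(t),y\rangle\to6=\|y\|_1$. ∎

These parameters meet the hypotheses in [DSY24] once $\eta$ is chosen as in (2). Indeed, (2) asks for a width of order $\kappa^{-16}$, and $\kappa D^2\to0$.

## 6 Conclusion

A positive definite STE Gram matrix does not imply that a wide 1-bit network can fit its data. The guarantee of [DSY24] holds exactly in the dimensions where the quantizer is the identity. In higher dimensions, kernel behavior can be recovered when the inputs are spread over many coordinates. We have not optimized the exponents in Theorem 4.4. We do not know whether its time limit can be removed, or whether its condition on $\mu$ can be made independent of $\epsilon$.

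---

# Appendix

**Roadmap.** Appendix A collects Gaussian facts and two standard tools. Appendix B shows that one weight coordinate has little effect on the gates. Appendix C linearizes the training dynamic. Appendix D proves Theorem 4.4 and Proposition 4.5.

## A Preliminary

### A.1 Notations

Let $d\ge3$. We write $(w,a)$ for a generic neuron at initialization, and $\widehat{\mathbb E}$ for the average over the $m$ neurons. Put
$$u:=Pw,\qquad z_i(w):=\langle Q(w),x_i\rangle,\qquad g_i:=\mathbb 1[z_i(w)\ge0],\qquad\gamma:=n\sqrt\mu .$$
We abbreviate $s(w),\sigma(w),z_i(w)$ to $s,\sigma,z_i$. From now on, primes denote values at a displaced point $w'=w+v$. The definition of $Q$ gives
$$z_i'-z_i=s\langle\sigma'-\sigma,x_i\rangle+(s'-s)\langle\sigma',x_i\rangle+\langle(I-P)v,x_i\rangle,\qquad|s'-s|\le\frac{\|v\|}{\sqrt d}. \tag{3}$$

### A.2 Basic Facts

**Fact A.1.** *Let $k\ne l$ and $\|x\|=1$.*

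- *Part 1. The variables $(I-P)w$, $s$ and $\sigma$ are independent. The density of $u_k$, and that of $u_l$ given $u_k$, are at most $1$.*
- *Part 2. We have $\mathbb E(s-1)^2\le2/d$, $\ \mathbb E[s^2\mid u_k]\le1+u_k^2$ and $\mathbb E[s^2\mid u_k,u_l]\le1+u_k^2+u_l^2$.*
- *Part 3. We have $\mathbb E\langle\sigma,x\rangle^2\le2$ and $\mathbb E\langle Q(w),x\rangle^2\le3$.*

**Proof.** The vector $u$ is standard Gaussian on $\mathbf 1^\perp$ and independent of $(I-P)w$. Its length and direction are independent. The two variances in Part 1 are $\frac{d-1}d$ and $\frac{d-2}{d-1}$, both at least $\frac12$.

For Part 2, use $|s-1|\le|s^2-1|$ and $ds^2\sim\chi^2_{d-1}$. The covariance of $(u_k,u_l)$ has least eigenvalue $1-2/d\ge1/3$. So, given this pair, $u$ has covariance at most $I$ and a mean of squared length at most $3(u_k^2+u_l^2)$. Conditioning on $u_k$ alone works in the same way.

For Part 3, every exchangeable random vector $\zeta$ with finite variance satisfies
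$$\mathbb E\langle\zeta,x\rangle^2=\mathbb E\zeta_1^2-\mathbb E[\zeta_1\zeta_2]+\langle\mathbf 1,x\rangle^2\,\mathbb E[\zeta_1\zeta_2]. \tag{4}$$
Apply this with $\mathbb E[\sigma_1\sigma_2]=\frac2\pi\arcsin\frac{-1}{d-1}\in[-1,0]$. The last bound then follows from Part 1 and $\mathbb Es^2\le1$. ∎

### A.3 Probability Tools

**Lemma A.2** (Berry–Esseen bound for sampling without replacement [Hög78]). *Let $c\in\mathbb R^d$ be nonzero with $\sum_kc_k=0$. Let $S$ be a uniform subset of $[d]$ of size $pd$, where $0<p<1$. The distribution functions of $\sum_{k\in S}c_k$ and $\mathcal N(0,p(1-p)\|c\|^2)$ differ everywhere by at most*
$$\frac{C\sum_k|c_k|^3}{\sqrt{p(1-p)}\,\|c\|^3}.$$

**Lemma A.3** (Uniform law for halfspaces). *Let $(G,b,c)\in\mathbb R\times\mathbb R\times\mathbb R^n$ be random, and put $\psi_\beta:=G\,(\mathsf{Sign}(b+\langle c,\beta\rangle)-\mathsf{Sign}(b))$. For $m\ge2$ independent samples,*
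$$\mathbb E\sup_{\beta\in\mathbb R^n}\big|(\widehat{\mathbb E}-\mathbb E)\psi_\beta\big|\le C\sqrt{\frac{n\log m}m\,\mathbb EG^2}.$$

**Proof.** This is the usual Vapnik–Chervonenkis argument (see [BLM13]). On $m$ samples, $\psi_\beta$ takes at most $(m+1)^n$ distinct value vectors as $\beta$ varies. Each has length at most $2(m\widehat{\mathbb E}G^2)^{1/2}$. Symmetrize, apply the maximal inequality for finitely many Rademacher sums, and finish with Jensen's inequality. ∎

## B Patterns

Let $\mathcal B:=\{\min_i|z_i|\le\sqrt\mu\}$ be the event that some gate is close to switching.

**Lemma B.1.** *We have $\Pr[\mathcal B]\le C\gamma$. Moreover, for $k\in[d]$ and $|b|\le2$:*

- *Part 1. $\mathbb E[\,|s-1|\mid u_k=b]\le C\mu$.*
- *Part 2. $\Pr[\mathcal B\mid u_k=b]\le C\gamma$.*
- *Part 3. Conditioning on $u_k=b$ changes the law of $g=(g_1,\dots,g_n)$ by at most $C\gamma$ in total variation.*

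**Proof. Anti-concentration.** We first show that
$$\Pr[|z_i|\le2\sqrt\mu]\le C\sqrt\mu. \tag{5}$$
If $\|Px_i\|^2\le\frac12$, then $z_i$ given $u$ is Gaussian with variance at least $\frac12$, and (5) follows.

Otherwise, condition on the unordered set of coordinates of $w$. This fixes $s$, $(I-P)w$ and the size $pd$ of $S:=\{l:\sigma_l=1\}$. The set $S$ is uniform of that size, and $z_i$ equals $2s\sum_{l\in S}(Px_i)_l$ plus a constant.

By Chebyshev's inequality and Fact A.1 (with $x=\mathbf 1/\sqrt d$ in Part 3), we have $s\ge\frac12$ and $p\in[\frac14,\frac34]$ except with probability $C/d\le C\mu$. Since $\|Px_i\|_\infty\le2\mu$, the error in Lemma A.2 is then at most $C\mu$. The approximating Gaussian has variance at least $3/32$. This proves (5), and a union bound gives $\Pr[\mathcal B]\le C\gamma$.

**Coupling.** The vector
$$w':=w+(b-u_k)\tfrac d{d-1}P\mathbf e_k$$
has the law of $w$ given $u_k=b$. It satisfies $|s'-s|\le|b-u_k|/\sqrt{d-1}$, which with Fact A.1 gives Part 1.

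For $l\ne k$, the sign $\sigma_l$ changes only if $|u_l|\le|b-u_k|/(d-1)$. By Part 1 of Fact A.1, the number $J$ of changed signs therefore has $\mathbb EJ\le C$. Applying (3) with $w$ and $w'$ exchanged gives
$$|z_i'-z_i|\le2s'\mu J+|s'-s|\,|\langle\sigma,x_i\rangle| .$$
We have $s'\le2$ except with probability $C\mu$. The last term has mean at most $C\mu$ by Cauchy–Schwarz. So Markov's inequality gives $\Pr[|z_i'-z_i|>\sqrt\mu]\le C\sqrt\mu$.

Combine this with (5). Outside an event of probability $C\gamma$, every $i$ has $|z_i|>2\sqrt\mu$ and $|z_i'-z_i|\le\sqrt\mu$. In that case $g'=g$ and $\min_i|z_i'|>\sqrt\mu$. This proves Parts 2 and 3. ∎

## C Training Dynamic

Define
$$A:=\sqrt{2/\pi}\,P+(I-P),\qquad K_{ij}:=\kappa^2\,\widehat{\mathbb E}[g_ig_j]\,\langle Ax_i,x_j\rangle .$$
For $\beta\in\mathbb R^n$ put $h:=\sum_j\beta_jg_jx_j$. Then $\beta^\top K\beta=\kappa^2\widehat{\mathbb E}\langle Ah,h\rangle$ and $\beta^\top H^*\beta=\kappa^2\widehat{\mathbb E}\|h\|^2$. Hence
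$$\tfrac12H^*\preceq K\preceq H^*\preceq\kappa^2nI. \tag{6}$$

**Lemma C.1** (Linear response). *Let $m\ge2$, and fix $R$ with $\frac{d\log m}m\le R\le\frac\mu n$. Call a step $t$ admissible if*
$$\frac{\eta\kappa}{\sqrt m}\sum_{\tau<t}\|\rho(\tau)\|_1\le R .$$
*There is a random variable $\Xi$ with $\mathbb E\,\Xi\le C\kappa n^3\sqrt{m\mu}\,R$ such that every admissible $t$ satisfies*
$$\Big\|\rho(t)-\rho(0)+\eta K\sum_{\tau<t}\rho(\tau)\Big\|\le\Xi .$$

**Proof.** Put $\beta:=-\frac{\eta\kappa}{\sqrt m}\sum_{\tau<t}\rho(\tau)$, so that $\|\beta\|_1\le R$, and let $h$ be as above. The $i$-th coordinate of the vector to be bounded is $\kappa\sqrt m$ times
$$\widehat{\mathbb E}\big[a\big(\mathsf{ReLU}(z_i(w(t)))-\mathsf{ReLU}(z_i)\big)\big]-\widehat{\mathbb E}\big[g_i\langle Ah,x_i\rangle\big]. \tag{7}$$
Call a quantity *negligible* if a single random variable of mean $O(n\gamma R)$ bounds its absolute value for all admissible $t$. It suffices to show that (7) is negligible and to sum over $i$.

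**Step 1: An envelope.** Let $\mu_k:=\max_j|x_{j,k}|+d^{-1/2}$. Then
$$|(Px_j)_k|\le\mu_k\le2\mu,\qquad\sum_k\mu_k^2\le4n .$$
Define
$$I_k:=\mathbb 1[|u_k|\le\mu_kR],\qquad Y:=\sum_k\mu_kI_k,\qquad\Delta:=2sY+2R .$$

Consider any displacement $v=\sum_jc_jx_j$ with $\|c\|_1\le R$. This covers $v=ah$ and, by (1), $v=w(\tau)-w$ for every $\tau\le t$. Such a displacement can change $\sigma_k$ only if $I_k=1$. So (3) gives, for every $j$,
$$|\langle\sigma'-\sigma,x_j\rangle|\le2Y,\qquad|z_j'-z_j|\le\Delta. \tag{8}$$

By Fact A.1 and $nR\le\mu$, we have $\mathbb EY\le CnR\le C$ and
$$\mathbb E\Delta^2\le C\Big(R\sum_k\mu_k^3+\Big(R\sum_k\mu_k^2\Big)^2+R^2\Big)\le Cn\mu R .$$
Parts 1 and 2 of Lemma B.1 give $\mathbb E[s\mathbb 1_{\mathcal B}\mid u_k]\le C\gamma$ whenever $I_k=1$. Therefore
$$\mathbb E[\Delta\mathbb 1_{\mathcal B}]\le C\gamma R\sum_k\mu_k^2+2R\Pr[\mathcal B]\le Cn\gamma R .$$

**Step 2: Freezing the gates.** From here on, primes refer to $w'=w+ah$. If $\min_j|z_j|>\Delta$, then by (8) no gate of the neuron changes up to step $t$. Then (1) gives $w(t)=w'$, and
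$$\mathsf{ReLU}(z_i(w(t)))-\mathsf{ReLU}(z_i)=g_i(z_i'-z_i).$$

For any other neuron, both sides are at most $\Delta$ in absolute value, and either $\mathcal B$ holds or $\Delta>\sqrt\mu$. So replacing the first average in (7) by $\widehat{\mathbb E}[ag_i(z_i'-z_i)]$ costs at most
$$2\,\widehat{\mathbb E}\big[\Delta\mathbb 1_{\mathcal B}+\Delta^2/\sqrt\mu\big].$$
This is negligible by Step 1.

Put $\theta_k:=(Ph)_k$ and $\psi_k:=ag_is\,(\mathsf{Sign}(u_k+a\theta_k)-\mathsf{Sign}(u_k))$. By (3),
$$ag_i(z_i'-z_i)=\sum_kx_{i,k}\psi_k+ag_i(s'-s)\langle\sigma',x_i\rangle+g_i\langle(I-P)h,x_i\rangle .$$
The middle term is at most $\mu R(|\langle\sigma,x_i\rangle|+2Y)$ in absolute value, so its average is negligible. The last term matches the $I-P$ part of $A$. It remains to show that
$$\sum_kx_{i,k}\widehat{\mathbb E}\psi_k-\sqrt{2/\pi}\;\widehat{\mathbb E}\big[g_i\langle Ph,x_i\rangle\big] \tag{9}$$
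is negligible.

**Step 3: The mean effect of the sign changes.** Fix a deterministic $\beta$ with $\|\beta\|_1\le R$. Then $\theta_k$ is a function of $g$, and $|\theta_k|\le\mu_kR$. Let
$$\chi(g,b):=g_i\,\mathsf{Sign}(\theta_k)\,\mathbb 1[|b|<|\theta_k|],$$
and let $\varphi$ be the density of $u_k$. We have
$$\begin{aligned}
\mathbb E\psi_k&=\int_{|b|\le\mu_kR}\varphi(b)\,\mathbb E[s\,\chi(g,b)\mid u_k=b]\,\mathrm db\\
&=\frac1{\sqrt{2\pi}}\int_{|b|\le\mu_kR}\mathbb E[\chi(g,b)]\,\mathrm db+O(\gamma\mu_kR)\\
&=\sqrt{2/\pi}\;\mathbb E[g_i\theta_k]+O(\gamma\mu_kR).
\end{aligned}$$
The first step averages over $a$. The second uses Parts 1 and 3 of Lemma B.1, together with $|\varphi(b)-1/\sqrt{2\pi}|\le C(1/d+|b|)\le C\mu$. The third uses $\int\chi(g,b)\,\mathrm db=2g_i\theta_k$.

Since $\sum_k|x_{i,k}|\mu_k\le2\sqrt n$, expression (9) with $\mathbb E$ in place of $\widehat{\mathbb E}$ is $O(\sqrt n\,\gamma R)$ for every such $\beta$.

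**Step 4: Fluctuations.** The actual $\beta$ depends on the initialization, so we bound the fluctuations uniformly over $\|\beta\|_1\le R$. On this ball $\psi_k$ vanishes unless $I_k=1$. Apply Lemma A.3 with $G=ag_isI_k$, for which $\mathbb EG^2\le C\mu R$. Using $\|x_i\|_1\le\sqrt d$, we obtain
$$\mathbb E\sup_\beta\Big|\sum_kx_{i,k}(\widehat{\mathbb E}-\mathbb E)\psi_k\Big|\le C\sqrt{n\mu R\cdot\frac{d\log m}m}\le C\gamma R .$$
Also, because $1/m\le R\le\mu$,
$$\mathbb E\sup_\beta\big|(\widehat{\mathbb E}-\mathbb E)[g_i\langle Ph,x_i\rangle]\big|\le R\sum_j\mathbb E\big|(\widehat{\mathbb E}-\mathbb E)[g_ig_j]\big|\le\frac{nR}{\sqrt m}\le\gamma R .$$
Together with Step 3, these bounds show that (9) is negligible. ∎

## D Inductions

### D.1 Proof of Theorem 4.4

**Choice of $R$.** Put
$$B:=\sqrt{8n/\delta},\qquad R:=\frac{4\kappa\sqrt nB}{\lambda\sqrt m}.$$
For large $C_1$, the width condition gives $R\le1/(n\sqrt d)\le\mu/n$. Since $\lambda\le\kappa$ and $m\ge C_1d^3$, we also have $R\ge m^{-1/2}\ge(d\log m)/m$. So Lemma C.1 applies.

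The signs $a_r$ are independent and centered, so Part 3 of Fact A.1 gives $\mathbb E\|\rho(0)\|^2\le4n$. By Markov's inequality, outside an event of probability $\delta$,
$$\|\rho(0)\|\le B,\qquad\Xi\le\frac{C\kappa n^3\sqrt{m\mu}\,R}\delta=O\Big(\frac{\kappa^2n^4\sqrt\mu}{\lambda\delta^{3/2}}\Big). \tag{10}$$
Assume (10) and $H^*\succeq\lambda I$. By (6), $\frac{\eta\lambda}2I\preceq\eta K\preceq I$.

**The residual at an admissible step.** Let $t$ be admissible, so that all earlier steps are admissible too. Put
$$\bar\rho(t):=\rho(0)-\eta K\sum_{\tau<t}\rho(\tau),\qquad\xi(t):=\rho(t)-\bar\rho(t).$$
Lemma C.1 gives $\|\xi(\tau)\|\le\Xi$ for $\tau\le t$. The recursion $\bar\rho(\tau+1)=(I-\eta K)\bar\rho(\tau)-\eta K\xi(\tau)$ yields
$$\rho(t)=(I-\eta K)^t\rho(0)+\xi(t)-\sum_{\tau<t}\eta K(I-\eta K)^{t-1-\tau}\xi(\tau).$$
The matrices in the sum are positive semidefinite, so their norms are at most their traces. These traces add up to $\operatorname{tr}(I-(I-\eta K)^t)\le n$. Hence
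$$\|\rho(t)\|\le(1-\eta\lambda/2)^tB+2n\Xi. \tag{11}$$

**Every step up to $T_1$ is admissible.** Step $0$ is admissible. If $t$ is admissible and $t+1\le T_1$, then
$$\frac{\eta\kappa}{\sqrt m}\sum_{\tau\le t}\|\rho(\tau)\|_1\le\frac{\kappa\sqrt n}{\sqrt m}\Big(\frac{2B}\lambda+2n\eta T_1\Xi\Big)\le\frac R2+\frac{C\eta\kappa^2n^{9/2}\sqrt\mu\,T_1}\delta R\le R .$$
The first step uses (11), the second uses (10), and the last holds for large $C_1$. So $t+1$ is admissible.

**Conclusion.** For all $t\le T_1$, inequality (11) gives $\mathsf L(t)\le B^2e^{-\eta\lambda t}+4n^2\Xi^2$. With (10), this is Part 1. Under the hypothesis of Part 2, we have $\eta\lambda T_1\ge3\sqrt{n/(\epsilon\delta)}$, and both terms in Part 1 are at most $\epsilon/2$ at $t=T$. ∎

### D.2 Proof of Proposition 4.5

The lifting preserves inner products and gives $\mu\le(2N)^{-1/2}$. So the condition on $\mu$ in Theorem 4.4 holds for large $N$. It remains to show that $H^*/\kappa^2\to H^\infty$ in probability as $N\to\infty$.

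Let $w\sim\mathcal N(0,I_{2Nd})$, and let $\bar w$ be the mean of its coordinates. Since $\widetilde x_i\perp\mathbf 1$, the gate $g_i$ almost surely equals $\mathbb 1[\langle\sigma,\widetilde x_i\rangle\ge0]$. The vector $\zeta:=\sigma-\mathsf{Sign}(w)$ is exchangeable, so (4) gives
$$\mathbb E\langle\zeta,\widetilde x_i\rangle^2\le2\,\mathbb E\zeta_1^2\le8\Pr[|w_1|\le|\bar w|]\longrightarrow0 .$$

The vector $(\langle\mathsf{Sign}(w),\widetilde x_i\rangle)_{i\le n}$ is a normalized sum of $2N$ independent, identically distributed centered vectors with covariance $(\langle x_i,x_j\rangle)_{i,j}$. By the central limit theorem, $(\langle\sigma,\widetilde x_i\rangle)_{i\le n}$ therefore tends in law to the centered Gaussian with this covariance. Its marginals have no atom at zero, so $\mathbb EH^*/\kappa^2\to H^\infty$.

Each entry of $H^*/\kappa^2$ has variance at most $1/m\le1/N$. Hence, for large $N$, we have $H^*\succeq\lambda I$ with probability at least $1-\delta$. Part 2 of Theorem 4.4 completes the proof. ∎

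## References

- **[AB18]** A. G. Anderson and C. P. Berg. The high-dimensional geometry of binary neural networks. ICLR, 2018.
- **[BLC13]** Y. Bengio, N. Léonard and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.
- **[BLM13]** S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- **[BP93]** D. Braess and A. Pinkus. Interpolation by ridge functions. *J. Approx. Theory* 73:218–236, 1993.
- **[DSY24]** M. Daliri, Z. Song and C. Yang. Unlocking the theory behind scaling 1-bit neural networks. arXiv:2411.01663. Conference version in PMLR 280:545–598, 2025. Statements and numbering here refer to the arXiv version.
- **[DZPS19]** S. S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.
- **[Eam26a]** A. Eamaz. Threshold kernels: How discrete jumps govern dense low-bit training. arXiv:2612.38260.
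- **[Eam26b]** A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
- **[Hög78]** T. Höglund. Sampling from a finite population. A remainder term estimate. *Scand. J. Statist.* 5:69–71, 1978.
- **[JGH18]** A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- **[OS20]** S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE J. Sel. Areas Inf. Theory* 1:84–105, 2020.
- **[WMD+23]** H. Wang, S. Ma, L. Dong et al. BitNet: Scaling 1-bit transformers for large language models. arXiv:2310.11453.
- **[YGRC21]** M. Yayla, M. Günzel, B. Ramosaj and J.-J. Chen. Universal approximation theorems of fully connected binarized neural networks. arXiv:2102.02631.
- **[ZYW22]** K. Zhang, M. Yin and Y.-X. Wang. Why quantization improves generalization: NTK of binary weight neural networks. arXiv:2206.05916.
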